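# Passive walking on level ground at every speed by a bipedal robot with inertial disc and ideal cams

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that a planar biped with massive legs, point feet and one inertial disc can walk forever on level ground without a motor. Its joints are coupled by ideal frictionless cams, one nonlinear spring is added, and its absolute orientation is left free. The feet do not slip and impacts are plastic. For a standard five-link robot with arbitrary masses and disc inertia, and for every sufficiently short step, a single design walks without collisions at every positive mean speed. Along these gaits the ground reaction is independent of the speed and can be placed inside any given friction cone. Each gait is stable: after a small perturbation in single support, the robot settles exactly on a neighboring gait within one step and loses no more energy. Apart from the statements on the ground reaction, the same holds for any prescribed geometry with a level center of mass, steps no longer than twice its height, a smooth double support phase and an explicit balance inequality.

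**Keywords:** Walking, Passive dynamics, Inertial disc, Hybrid model, Stability

## 1. Introduction

An ideal wheel rolls on level ground at any speed, needs no energy, and keeps rolling after a small push. A biped with point feet has two handicaps. It loses energy when a foot strikes the ground, and in single support it is an inverted pendulum with no torque at the pivot. This paper shows that both can be overcome without actuation.

Bipeds with an inertial disc go back to Kieffer and Bale (1993). In Novaes, Pereira da Silva and Rouchon (2013), the disc is combined with the virtual constraints of Westervelt et al. (2007), so that the designer can choose the geometry of the step. Their controller spends no effort on the disc position or on following a clock, but the step itself is still driven by motors. We use the freedom given by the disc to remove the motors and the controller.

Passive walking normally needs a slope. The synthetic wheel of McGeer (1990) needs none, because its feet are arcs centered at the hip, on which it rolls. With point feet, Garcia, Chatterjee and Ruina (2000) obtain vanishing slopes at vanishing speeds. Collisionless passive gaits of finite speed were found numerically by Gomes and Ruina (2011), and by Gomes and Ahlin (2015) for a rimless wheel with a spring-loaded disc. Pankov (2021) found them in three dimensions, analytically in a small motion limit and numerically beyond it. Khandelwal, Kant and Mukherjee (2022) stabilize impact-free gaits with actuators.

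Each of these passive collisionless gaits occurs at one particular energy. A passive machine cannot gain energy, so it cannot return to such a gait after a perturbation that lowers its energy. The best that can be expected is the one-sided stability found for hopping by Chatterjee et al. (2002). To behave like a wheel, one machine must have lossless gaits over a whole range of energies. We construct such machines and prove their stability for the full nonlinear model. To our knowledge this has not been done for a biped with point feet and massive legs.

Several ingredients are known. A path is followed at all energies when it is a geodesic tangent to the potential force (Albu-Schäffer, Lakatos and Stramigioli, 2021). Geared inertias are a classical way to balance linkages (Arakelian and Briot, 2015). The level center of mass comes from Kajita and Tani (1991). The analysis of the foot exchange follows the rocking block of Housner (1963), continued past accumulating impacts as in Or and Ames (2011).

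Section 2 gives the model. Section 3 designs the cams and the spring. Section 4 proves stability and states the main consequence, Corollary 7. Section 5 discusses the limitations.

## 2. Dynamic model

The robot is a planar tree of rigid links, each with positive mass and moment of inertia. It has two point feet, which are the only parts that interact with the ground $y=0$. One link carries a balanced disc with moment of inertia $J>0$. The total mass is $M$ and the center of mass is $c=(c_x,c_y)$. Angles and angular momenta are positive clockwise. The *posture* $q$ gives the position and orientation of every link, but not the disc angle.

A *geometry* is a smooth curve of postures $q(s)$ with $q'\neq0$, such that $q(s+S)$ is $q(s)$ translated forward by a stride $\Lambda>0$. Primes denote $d/ds$. The following hypotheses are assumed throughout.

- **G1)** Closed double support intervals of positive length alternate with open single support intervals, two of each per period. On a double support interval $[s_1,s_2]$ the feet rest at $(x_1,0)$ and $(x_2,0)$, with $L=x_2-x_1>0$. The stance foot rests at $x_1$ during the preceding single support and at $x_2$ during the following one. The swing foot is strictly above the ground.
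- **G2)** On each double support interval, $c_y$ is a constant $h\ge L/2$.
- **G3)** Near each double support interval the distance between the feet remains $L$. Let $\bar\vartheta(s)$ be the tilt of the segment joining them, which is negative before $s_1$ and positive after $s_2$. Just outside the interval $|\bar\vartheta|''>0$, and $\bar\vartheta'/\bar\vartheta''\to0$ at its ends.

For example, G3 allows $|\bar\vartheta|=e^{-1/|s-s_i|}$. The geometry is *level* if $c_y$ is constant for all $s$.

A *machine* is specified by a geometry and two smooth functions. The first is a nominal absolute disc angle $\psi(s)$, with $\psi'$ periodic. The second is a periodic spring potential $U(s)$. Massless, frictionless cams make each relative joint angle, including that of the disc, the same function of a shaft coordinate $s$ as it is along $(q(s),\psi(s))$. These constraints are internal. Thus every rigid displacement of $(q(s),\psi(s))$ is a possible configuration, and nothing holds the robot upright.

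Along the geometry, write the kinetic energy as $\frac12m\dot s^2$ and the angular momentum about a supporting foot as $\sigma=a\dot s$. Then

$$
m=m_0+J\psi'^2,\qquad a=a_0+J\psi', \tag{1}
$$

where $m_0>0$ and $a_0$ depend only on the geometry. By G2 both feet give the same value of $a$ in double support, so these functions are smooth and periodic. Let $I(s)$ and $I_c(s)$ be the moments of inertia of the locked robot about the stance foot and about $c$. They satisfy $I\ge I_c\ge J+J_0$, where $J_0>0$ is the sum of the links' own moments of inertia.

In single support on $(x_0,0)$, let $\varphi$ be the rotation of the whole robot about the foot, measured from the nominal configuration. The Lagrangian is

$$
\tfrac12m\dot s^2+a\dot s\dot\varphi+\tfrac12I\dot\varphi^2-U-Mg\big(c_y\cos\varphi-(c_x-x_0)\sin\varphi\big). \tag{2}
$$

Our designs satisfy $a^2<mI$, so its inertia matrix is positive definite. Contact obeys three rules.

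- **C1)** A supporting foot does not slip and transmits no torque.
- **C2)** If the swing foot reaches the ground with nonzero velocity, it stops and the other foot is released without impulse. The velocity of the machine is projected orthogonally, in the kinetic energy metric, onto the velocities that keep the new stance foot at rest.
- **C3)** If both feet are at rest on the ground, possibly as the limit of accumulating impacts, they stay there while both normal forces are nonnegative. A foot that would have to pull is released.

Rules C1 and C2 are those of Westervelt et al. (2007). Rule C3 allows a double support of finite duration. For all the motions considered, we will check that the ground only pushes and that a released foot rises.

## 3. Design of the gait

### 3.1 Making the geometry independent of the speed

Put $V=U+Mgc_y$. A motion along the geometry must satisfy

$$
m\ddot s+\tfrac12m'\dot s^2+V'=0, \tag{3}
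$$

$$
\frac{d}{dt}(a\dot s)=Mg(c_x-p), \tag{4}
$$

where $(p,0)$ is the center of pressure. In single support $p=x_0$, and (3) and (4) are the two Lagrange equations of (2) at $\varphi\equiv0$. In double support (3) is the only equation of motion. There (4) determines $p$, and the normal forces on the rear and front foot are

$$
N_1=Mg\,\frac{x_2-p}{L},\qquad N_2=Mg\,\frac{p-x_1}{L}. \tag{5}
$$

Only the sum of the two horizontal forces is determined. We split it in proportion to $N_1$ and $N_2$.

A *pressure law* is a smooth nondecreasing function $p(s)$ with $p(s+S)=p(s)+\Lambda$ that equals $x_0$ in single support and lies strictly between the feet inside each double support interval. A machine is *tuned* if, for some pressure law and some constant $\kappa$,

$$
a>0,\qquad a^2=\kappa m,\qquad 0<\kappa<\min_s I_c(s), \tag{6}
$$

$$
V'=-\frac{Mg}{\kappa}\,a\,(c_x-p). \tag{7}
$$

Equation (3) conserves the energy $E=\frac12m\dot s^2+V$. In the arc length $\zeta$ defined by $d\zeta=\sqrt m\,ds$, the total ground force is

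$$
F=(0,Mg)+M\ddot c=(0,Mg)+2M(E-V)\,c_{\zeta\zeta}-MV_\zeta\, c_\zeta. \tag{8}
$$

Let $\mathcal E$ be the set of $E>\max V$ for which $F_y>0$ at every $s$. Since (8) is affine in $E$ and periodic in $s$, the set $\mathcal E$ is an open interval, possibly empty.

**Proposition 1.** *For each $E\in\mathcal E$, a tuned machine has a periodic motion of energy $E$ along the geometry, with no impacts and with nonnegative normal forces. If the geometry is level, then $F_y=Mg$, $\mathcal E=(\max V,\infty)$, and each mean speed in $(0,\infty)$ occurs for exactly one $E$.*

*Proof.* With $m=a^2/\kappa$, equation (3) reads $(a/\kappa)\,\frac{d}{dt}(a\dot s)=-V'$. By (7) this is (4), with the chosen pressure law. Hence every solution of (3) solves (4), whatever its energy. For $E>\max V$ the forward solution has $\dot s>0$ and is periodic up to translation. The feet land with zero velocity because $q(s)$ is smooth. The normal forces are nonnegative by (5) and the definition of $\mathcal E$.

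For a level geometry, (8) gives $F_y=Mg$. The period

$$
T(E)=\int_0^S\sqrt{\frac{m}{2(E-V)}}\,ds
$$

is continuous, strictly decreasing, and tends to $0$ as $E\to\infty$. It tends to $\infty$ as $E\downarrow\max V$, because $\max V-V(s)\le C(s-s_*)^2$ near a maximum point $s_*$. The mean speed is $\Lambda/T(E)$. ∎

We call this motion the *gait of energy $E$*. The main features of the design are forced.

**Proposition 2.** *Suppose that a machine, tuned or not, follows its geometry with $\dot s>0$ at two different energies. Then on each single support interval $a/\sqrt m$ is constant and $aV'=-Mg\,m\,(c_x-x_0)$. If it does so at arbitrarily large energies with $F_y\ge0$, the geometry is level. If $F_x$ also remains bounded, $c_x'/\sqrt m$ is constant.*

*Proof.* Eliminating $\ddot s$ from (3) and (4) gives

$$
\sqrt m\,\big(a/\sqrt m\big)'\,\dot s^2-aV'/m=Mg(c_x-x_0).
$$

At each $s$ this holds for two values of $\dot s^2$, which proves the first claim. Letting $E\to\infty$ in (8) gives $(c_y)_{\zeta\zeta}\ge0$, and a periodic convex function is constant. In the same way, a bounded $F_x$ gives $(c_x)_{\zeta\zeta}=0$. ∎

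Without a disc, the geometry itself would have to keep $a_0/\sqrt{m_0}$ constant in single support. The disc removes this restriction.

### 3.2 Tuning a prescribed geometry

Fix $\beta>1$ and define

$$
a=\frac{\sqrt{\beta a_0^2+(\beta-1)Jm_0}-a_0}{\beta-1},\qquad \psi'=\frac{a-a_0}{J}. \tag{9}
$$

Let $p_-(s)$ and $p_+(s)$ be the abscissas of the rear and the front supporting foot. They coincide in single support.

**Proposition 3.** *For every geometry and every $J>0$, the disc law (9) satisfies (6) with $\kappa=J/\beta$. A periodic spring that tunes the machine exists if and only if*

$$
\int_0^S a\,(c_x-p_+)\,ds<0<\int_0^S a\,(c_x-p_-)\,ds. \tag{10}
$$

*Proof.* By (1), the equation $a^2=\kappa m$ is

$$
(\beta-1)a^2+2a_0a-(a_0^2+Jm_0)=0.
$$

Its roots have opposite signs. The positive root is (9), and it is smooth and periodic. Also $\kappa<J<I_c$.

Equation (7) defines a periodic $U$ exactly when $\int_0^Sa(c_x-p)\,ds=0$. Every pressure law lies between $p_-$ and $p_+$, strictly so inside double support. Hence (10) is necessary. Conversely, the pressure laws form a convex set whose $L^1$ closure contains $p_-$ and $p_+$. Under (10) the integral takes both signs on this set, so it vanishes for some pressure law. ∎

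Condition (10) says that on a weighted average the center of mass lies between the rear and the front support.

### 3.3 Finding a step with bounded ground forces

With (9), the horizontal force may grow with the speed. We now choose the geometry so that it does not.

A *five-link robot* has a torso, which carries the disc, and two identical legs attached at the hip, each made of a thigh and a shin. The center of mass of each leg link lies strictly between its ends. Masses, lengths and moments of inertia are otherwise arbitrary.

**Proposition 4.** *For every five-link robot and every $J>0$ there is $L_0>0$ with the following property. For all $0<L<L_0$ and $\mu>0$, there is a tuned machine with a level geometry of step length $L$ whose ground force depends only on $s$ and satisfies*

$$
F_y=Mg,\qquad |F_x|\le\mu Mg .
$$

*The disc turns monotonically relative to the torso, so it can itself drive the cams.*

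*Proof.* **A reference posture.** Place both feet at the origin and move the two legs together. The robot is then a chain of three links, with angles $\theta_1,\theta_2,\theta_3$ from the vertical for the shins, the thighs and the torso. We have

$$
Mc=\sum_{j=1}^3A_j(\sin\theta_j,\cos\theta_j),\qquad A_1/\ell_1>A_2/\ell_2>0,\quad A_3\ge0,
$$

where $\ell_1,\ell_2$ are the shin and thigh lengths. When the knees are bent, exactly one velocity has $\dot c=0$ and $\dot\theta_3=1$. Let $\Gamma$ be its angular momentum, not counting the spin of the disc. We claim that $\Gamma\neq0$ for some nearly straight posture with bent knees.

If $A_3=0$, then $\Gamma$ is the moment of inertia of the torso, which is positive. Otherwise the velocity is a nonzero multiple of $\dot\theta_j=\sin(\theta_{j+1}-\theta_{j+2})/A_j$, with indices modulo 3. The angular momentum of the chain is

$$
\sum_{i,j}D_{ij}\cos(\theta_i-\theta_j)\,\dot\theta_j,
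$$

where $D$ is constant and symmetric, $D_{13}=\ell_1A_3$ and $D_{23}=\ell_2A_3$. Substitution gives a trigonometric polynomial in which $\sin(2\theta_3-\theta_1-\theta_2)$ has the coefficient $\frac12A_3(\ell_2/A_2-\ell_1/A_1)>0$. This polynomial is therefore nonzero on a dense set, which proves the claim.

Rotating the posture does not change $\Gamma$, so we may assume $c=(0,h)$ with $h>0$. Since the knees are bent, the angles of each leg are smooth functions of the positions of the hip and the foot. With the feet and the torso angle fixed, the hip position is in turn a smooth function of $c$. Hence $c$, the foot positions $P_1,P_2$ and the change $\gamma$ of the torso angle are coordinates near this posture and its horizontal translates.

**The feet.** Fix $\rho\in(0,\frac12)$ and choose smooth paths $\hat P_1(\tau),\hat P_2(\tau)$ of unit step length as follows. For $|\tau-j|<\rho$, $j\in\mathbb Z$, one foot rests at $(j,0)$ while the other travels above the ground from $(j-1,0)$ to $(j+1,0)$, along the same path at each step. Near both ends it moves on the unit circle about $(j,0)$, with a tilt as in G3. For all other $\tau$ both feet rest. Put

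$$
s=L\tau,\qquad c=(s,h),\qquad P_i=L\hat P_i(\tau),\qquad\gamma=L\hat\gamma(\tau),
$$

with a 2-periodic function $\hat\gamma$ still to be chosen. For bounded smooth $\hat\gamma$ and small $L$, this is a level geometry satisfying G1–G3.

**The torso.** The quantities $a_0$ and $m_0$ are smooth functions of $(L,\tau,\hat\gamma,\hat\gamma_\tau)$, also at $L=0$, and they are 2-periodic in $\tau$. At $L=0$ we have $a_0=\Gamma\hat\gamma_\tau+B(\tau)$ for some periodic $B$. For a parameter $\nu$, consider the equation

$$
a_0-\nu\,(a_0^2+Jm_0)=b. \tag{11}
$$

The unknowns are a constant $b$ and a 2-periodic $C^1$ function $\hat\gamma$ with $\hat\gamma(0)=0$. At $L=\nu=0$ the equation is affine. Its linear part $(\hat\gamma,b)\mapsto\Gamma\hat\gamma_\tau-b$ is an isomorphism onto the continuous 2-periodic functions. The implicit function theorem gives uniformly bounded solutions for all small $L$ and $\nu$. They are smooth, since (11) can be solved for $\hat\gamma_\tau$.

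**The disc and the spring.** Take $\nu>0$, and set $a=1/(2\nu)$ and $\psi'=(a-a_0)/J$. By (1) and (11),

$$
m=\frac{a^2-2aa_0+a_0^2+Jm_0}{J}=\frac{a^2-2ab}{J}.
$$

So $a$ and $m$ are both constant, and $\kappa=J/(1-4\nu b)$. For small $\nu$ we have $0<\kappa<J+J_0$, which gives (6), and also $\psi'>\gamma'$.

Choose an odd pressure law with $p(s+L)=p(s)+L$. Then $s-p$ has zero mean, so (7) defines a periodic spring. Finally, (4) gives

$$
F_x=M\ddot s=2\nu M^2g\,(s-p(s)).
$$

Since $|s-p|\le L$, it suffices to take $2\nu ML\le\mu$. ∎

The fraction $1-2\rho$ of the step covered in double support can be as small as desired.

### 3.4 Coordinates around the double support

Consider a tuned machine and a double support interval $[s_1,s_2]$. By G3, for $s$ near this interval there is a unique rigid displacement of the nominal configuration that puts the feet at $(x_1,0)$ and $(x_2,0)$. Rotate it by an angle $\vartheta$. The rotation is about the rear foot if $\vartheta\le0$, which we call *mode 1*, and about the front foot if $\vartheta\ge0$, which we call *mode 2*. The gait is $\vartheta=\bar\vartheta(s)$.

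At $\vartheta=0$, let $X_0$ be the velocity given by $\dot s=1$, $\dot\vartheta=0$. It leaves both feet at rest. Let $X_i$ be the unit rotation about foot $i$. In the kinetic energy metric, put

$$
\tilde m=\langle X_0,X_0\rangle,\quad a_i=\langle X_0,X_i\rangle,\quad Y_i=X_i-\frac{a_i}{\tilde m}X_0,\quad K_{ij}=\langle Y_i,Y_j\rangle\qquad(i,j=1,2).
$$

Let $\tilde V(s)$ be the potential energy at $\vartheta=0$. In mode $i$ define

$$
\eta=\tilde m\dot s+a_i\dot\vartheta,\qquad w=\sqrt{K_{ii}}\;\dot\vartheta,\qquad \hat E=\frac{\eta^2}{2\tilde m}+\tilde V .
$$

Near a gait, $(s,\hat E,\vartheta,w)$ are coordinates for the state. A *resting state* is one with $\vartheta=w=0$, so that both feet are at rest on the ground while the shaft keeps turning. A resting state with $s\in[s_1,s_2]$ and $\hat E\in\mathcal E$ lies on the gait of energy $\hat E$.

On $[s_1,s_2]$ we have $\tilde m=m$, $\tilde V=V$ and $a_1=a_2=a$. Write $d_1=c_x-x_1$, $d_2=x_2-c_x$ and $I_e=I_c+Mh^2-\kappa$. Since $\langle X_i,X_j\rangle=I_c+Mh^2+M(c_x-x_i)(c_x-x_j)$, we obtain

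$$
K_{11}=I_e+Md_1^2,\qquad K_{22}=I_e+Md_2^2,\qquad K_{12}=I_e-Md_1d_2. \tag{12}
$$

By (6) and G2, $I_e>Mh^2\ge ML^2/4\ge Md_1d_2$. Therefore

$$
K_{12}>0,\qquad K_{11}K_{22}-K_{12}^2=MI_eL^2>0. \tag{13}
$$

**Lemma 5.** *Let $\dot s$ range over a compact subset of $(0,\infty)$. For $s$ near $[s_1,s_2]$ and small $(\vartheta,w)$, the following hold.*

*(a) An impact leaves $s$ and $\hat E$ unchanged and replaces $w$ by $r(s)w$, where $0<r(s)\le r_0<1$.*

*(b) Between impacts $d\hat E/dt=O(|\vartheta|+|w|)$. For $s\in[s_1,s_2]$, in mode $i$,*

$$
K_{ii}\ddot\vartheta=Mg\,(p(s)-x_i)+O(|\vartheta|+|w|). \tag{14}
$$

*(c) At resting states just before $s_1$, both modes give $\ddot\vartheta<0$. At resting states just after $s_2$, both give $\ddot\vartheta>0$.*

*(d) In both modes the normal force is positive, and so is the normal impulse at each impact. The ratios of tangential to normal components are bounded.*

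*Proof.* (a) At $\vartheta=0$ the velocity in mode $i$ is $(\eta/\tilde m)X_0+\dot\vartheta Y_i$. Rule C2 projects it onto the span of $X_0$ and $Y_j$, where $j\ne i$. Hence $\eta^+=\eta^-$ and $K_{jj}\dot\vartheta^+=K_{12}\dot\vartheta^-$. This gives $r=K_{12}/\sqrt{K_{11}K_{22}}$, and (13) with continuity gives the bounds. Since $r>0$, the released foot rises.

(b) The Lagrange equation for $s$ is $\dot\eta=\frac12\tilde m'\dot s^2-\tilde V'+O(|\vartheta|+|w|)$, and $\dot s=\eta/\tilde m+O(|w|)$. Differentiating $\hat E$ gives the first estimate. At a resting state with $s\in[s_1,s_2]$, the equations of mode $i$ are

$$
m\ddot s+\tfrac12m'\dot s^2+a\ddot\vartheta=-V',\qquad
a\ddot s+a'\dot s^2+\langle X_i,X_i\rangle\ddot\vartheta=Mg(c_x-x_i).
$$

Subtract $a/m$ times the first from the second. The terms in $\dot s^2$ cancel by (6), and (7) leaves $K_{ii}\ddot\vartheta=Mg(p-x_i)$. Smoothness gives (14).

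(c) For $s<s_1$, mode 1 is the system (2) with $\varphi=\vartheta-\bar\vartheta(s)$. By the proof of Proposition 1, $\ddot\varphi=0$ whenever $\varphi=\dot\varphi=0$, for every $\dot s$. Thus $\ddot\varphi=O(|\varphi|+|\dot\varphi|)$. At a resting state this yields

$$
\ddot\vartheta=\bar\vartheta''\dot s^2+O(|\bar\vartheta|+|\bar\vartheta'|).
$$

Convexity gives $|\bar\vartheta|\le(s_1-s)|\bar\vartheta'|$. By G3 the first term therefore dominates, and it is negative. In mode 2, (14) gives $\ddot\vartheta=-MgL/K_{22}<0$ at $s_1$, and the sign persists nearby. The argument after $s_2$ is the same with the modes and signs exchanged.

(d) Take $s\in[s_1,s_2]$. The vertical momenta of $X_0,X_1,X_2$ are $0,-Md_1,Md_2$. By (12), an impact that starts mode $j$ has normal impulse $MLI_e|\dot\vartheta^-|/K_{jj}>0$. For all nearby $s$, the impulse is $\dot\vartheta^-$ times a continuous vector function of $s$. This proves the claims on impulses.

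At a resting state, the normal force in mode $i$ is

$$
Mg\,\big(1-M(c_x-x_i)(p-x_i)/K_{ii}\big).
$$

This is affine in $p$. It equals $Mg$ at $p=x_i$ and $MgK_{12}/K_{ii}$ at the other foot, so it is positive. Continuity and compactness finish the proof. ∎

Holding both feet on the ground requires $LN_2=K_{11}\ddot\vartheta|_{\text{mode }1}$ and $LN_1=-K_{22}\ddot\vartheta|_{\text{mode }2}$. By (b) and (c), rule C3 therefore maintains double support exactly on $[s_1,s_2]$ and releases the rear foot at $s_2$. In particular, a motion that reaches a gait follows it forever.

## 4. Stability around the nominal gait

**Theorem 6.** *Consider a tuned machine under G1–G3 and C1–C3. Let $\mathbf x_0$ be a single support state of the gait of energy $E_0\in\mathcal E$. For every $\varepsilon>0$ there is $\delta>0$ such that the motion from any single support state within $\delta$ of $\mathbf x_0$, on the same foothold, has the following properties.*

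- *It exists for all $t\ge0$. The ground only pushes, and a finite friction coefficient suffices.*
- *It stays within $\varepsilon$ of the gait, states being compared at equal $s$.*
- *Before the end of the first double support interval, it joins exactly the gait of some energy $E\in\mathcal E$ with $|E-E_0|<\varepsilon$. From then on it has no impacts and loses no energy.*

**Corollary 7.** *Assume ideal cams and the contact rules C1–C3.*

*(i) For every five-link robot, every disc inertia, every sufficiently short step and every $\mu>0$, there is one motorless machine that walks on level ground at every mean speed $v>0$. Along all these gaits $F_y=Mg$ and $|F_x|\le\mu Mg$. Each gait is stable in the sense of Theorem 6.*

*(ii) For any robot of Section 2, every level geometry that satisfies G1–G3, and (10) for some $\beta>1$, is followed by one motorless machine at every mean speed $v>0$, with the same stability.*

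*Proof of Theorem 6.* Let $[s_1,s_2]$ be the next double support interval. Fix a compact box

$$
s_1-\varepsilon_0\le s\le s_2,\qquad Q:=|\vartheta|+|w|+|\hat E-E_0|\le\varepsilon_0,
$$

small enough that $\hat E\in\mathcal E$, that $\dot s$ is bounded below by a positive constant, and that Lemma 5 applies. Constants $C$ depend only on the machine, this box and the fixed interval of Step 3.

If ground contacts accumulate at some time inside the box, the state tends to a resting state. Indeed, $w$ vanishes between consecutive zeros of $\vartheta$, its derivative is bounded, and the lengths of these time intervals tend to zero. The variables $s$ and $\hat E$ are Lipschitz in time, so they converge too.

**Step 1: arrival at $s_1$.** Take $s_0<s_1$ close to $s_1$. From $\mathbf x_0$ up to $s_0$, the nominal swing foot stays at a positive height. For small $\delta$, the perturbed motion therefore reaches $s_0$ without impact, with positive normal force, and as close to the gait as we wish.

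Contacts cannot accumulate before $s_1$. If they did, Lemma 5(c) would give $\ddot\vartheta<0$ near the limit. But infinitely many arcs in mode 1 would leave $\vartheta=0$ and return to it, and each has $\ddot\vartheta\ge0$ at its minimum. By the same lemma, a contact with zero velocity before $s_1$ can occur only in mode 1, and the motion then continues in mode 1. So the motion is well defined up to $s_1$ while it stays in the box.

Between impacts $Q$ grows at a rate at most $C$ per unit of $s$, and impacts do not increase it. Thus

$$
Q(s)\le Q(s_0)+C(s_1-s_0)\qquad\text{on }[s_0,s_1].
$$

The nominal value of $Q(s_0)$ tends to zero as $s_0\to s_1$. Choosing first $s_0$ and then $\delta$, we make $Q$ arbitrarily small on $[s_0,s_1]$.

**Step 2: the rocking remains small.** Put $f_i(s)=Mg|p(s)-x_i|$ on $[s_1,s_2]$. Then $f_1(s_1)=0$, $f_1'\ge0$ and $f_2'\le0$. The restoring moment $f_1$ vanishes at $s_1$, so we regularize it. For a small $\lambda>0$ define, in mode $i$,

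$$
G_\lambda=\tfrac12w^2+\tfrac12\vartheta^2+(f_i+\lambda)|\vartheta| .
$$

By Step 1 we may assume that $G_\lambda\le\lambda^2$ and $|\hat E-E_0|\le\lambda$ at $s_1$.

Follow the motion until it reaches a resting state or $s_2$. Before that time the impacts are isolated, and they decrease $G_\lambda$. Between impacts, (14) gives

$$
w\dot w=-f_i\,\frac{d|\vartheta|}{dt}+O(\vartheta^2+w^2).
$$

Using $2\lambda|w|\le\lambda^2+w^2$ and the signs of $f_1'$ and $f_2'$, we obtain in both modes

$$
\frac{dG_\lambda}{ds}\le C\,G_\lambda+C\lambda^2+\frac{f_1'}{f_1+\lambda}\,G_\lambda . \tag{15}
$$

Hence $R=G_\lambda/(f_1+\lambda)$ satisfies $R'\le CR+C\lambda$, with $R(s_1)\le\lambda$. Gronwall's inequality gives $R\le C\lambda$. With Lemma 5(b), it follows that

$$
G_\lambda\le C\lambda,\qquad Q\le C\sqrt\lambda . \tag{16}
$$

For small $\lambda$ the motion therefore stays in the box.

**Step 3: the rocking stops.** Fix $s_1<s_3<s_4<s_2$, and suppose that no resting state is reached in $[s_1,s_4]$. On $[s_3,s_4]$ both $f_1$ and $f_2$ have a positive lower bound. By (14) and (16), for small $\lambda$ the acceleration $\ddot\vartheta$ points toward $\vartheta=0$, and its modulus has a positive lower bound independent of $\lambda$. At $s_3$ we have $|\vartheta|\le C\lambda$ and $|w|\le C\sqrt\lambda$. So an impact occurs within a time $C\sqrt\lambda$.

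On $[s_3,s_4]$, inequality (15) also holds with $\lambda=0$, and it gives $dG_0/ds\le CG_0$. Each impact multiplies $G_0$ by at most $r_0^2$. After the $n$-th impact, therefore, $|w|\le Cr_0^n\sqrt\lambda$, and the next impact follows within a time $Cr_0^n\sqrt\lambda$.

The sum of all these times is $O(\sqrt\lambda)$. For small $\lambda$ it is less than the time needed to go from $s_3$ to $s_4$. The impacts thus accumulate at a resting state before $s_4$, a contradiction.

**Step 4: conclusion.** The motion reaches a resting state with $s\in[s_1,s_4]$. This state lies on the gait of energy $E=\hat E$, and $|E-E_0|\le C\sqrt\lambda$ by (16). By Section 3.4 the motion follows that gait forever. The gaits depend continuously on $E$, uniformly in $s$, so Steps 1 and 2 give the bound $\varepsilon$. The claims on the ground forces follow from Lemma 5(d) and Proposition 1. ∎

Part (i) of the Corollary follows from Propositions 1 and 4 and the Theorem. Part (ii) follows from Propositions 1 and 3 and the Theorem.

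## 5. Conclusions

In the rigid body model, massive legs, point feet and plastic ground contact impose neither an energy cost nor a speed limit on walking, and they do not make feedback necessary. One disc, geared so that $a^2/m$ is constant, turns the balance of angular momentum into a consequence of energy conservation. The same geometry is then followed at a continuum of energies, and the double support returns small perturbations to this family in finite time. An open set of single support states walks forever.

The result concerns an ideal planar mechanism. Joint friction and parameter errors are not treated. The disc may store much more kinetic energy than the body, although a gait consumes none of it, and the cam forces may grow with the speed. The stable neighborhood depends on the speed and has not been estimated. The bound $\mu$ applies to the gaits themselves, while the transient after a perturbation may need a larger friction coefficient. We do not know whether a biped with free joints and springs alone, or a three-dimensional biped, can have the same stability.
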